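\documentclass[12pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Lip}{\mathcal{L}{\it ip}}
\newcommand{\dconc}{d_{\rm conc}}
\newcommand{\deur}{d_{\rm Eur}}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\diam}{diam}

\title[Prescribing optimal plans]{Prescribing optimal transport plans for the observable and box distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We show that every transport plan between two nonatomic standard probability spaces, after a part of arbitrarily small mass is added, is the unique optimal plan for the observable distance between two suitable compact metric measure spaces. The added part cannot be omitted in general. For the box distance, the plans obtained in this way are exactly those determined by their null rectangles. We also construct $n$-point spaces for which every optimal plan for the observable distance has at least $(n-3)^2$ atoms.
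\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

Gromov \cite{Gromov} defined the box distance $\square$ and the observable distance $\dconc$ between metric measure spaces as infima over parametrizations by an interval. Nakajima \cite[Theorems 1.1 and 5.2]{Nakajima} rewrote both as minima over transport plans. In classical optimal transport, such an existence theorem is followed by a structure theorem, which says that some optimal plan is induced by a map, or at least lives on a small set. In this paper, we ask what structure the optimal plans for $\square$ and $\dconc$ must have.

Let $\cL^1$ be the Lebesgue measure on $I:=[0,1)$, and let $\Pi(\mu,\nu)$ denote the set of transport plans between $\mu$ and $\nu$. Every nonatomic Borel probability measure on a complete separable metric space is Borel isomorphic to $\cL^1$. We therefore state the results for plans in $\Pi(\cL^1,\cL^1)$.

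\begin{dfn}[Realization]\label{dfn:real}
Let $d$ be $\square$, $\dconc$, or the Eurandom distance $\deur$. A plan $\rho\in\Pi(\cL^1,\cL^1)$ is {\it realized for $d$ with mass $c\in(0,1]$} if there exist compact metric measure spaces $X,Y$ and Borel injections $\iota\colon I\to X$, $\kappa\colon I\to Y$ such that
\begin{enumerate}
\item $m_X(\iota(I))=m_Y(\kappa(I))=c$,
\item there is exactly one optimal plan $\pi$ for $d(X,Y)$,
\item the restriction of $\pi$ to $\iota(I)\times\kappa(I)$ is $c\,(\iota\times\kappa)_*\rho$.
\end{enumerate}
\end{dfn}

Our main theorem says that, apart from an arbitrarily small mass, optimality for the observable distance puts no measure-theoretic restriction on a plan.

\begin{thm}\label{thm:conc}
For any $\rho\in\Pi(\cL^1,\cL^1)$ and any $\delta>0$, the plan $\rho$ is realized for $\dconc$ with some mass $c>1-\delta$. The spaces can be chosen so that $m_X$ is nonatomic, $Y\subset\R$, and $\dconc(X,Y)<\delta$.
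\end{thm}

For example, the unique optimal plan may be a product of nonatomic measures on a rectangle carrying $99\%$ of the mass. On the other hand, the full product $m_X\otimes m_Y$ is always a worst plan for $\dconc$, and the mass $c=1$ cannot be reached in general (Proposition \ref{prop:sharp}).

The box distance behaves differently. We say that $\rho\in\Pi(\cL^1,\cL^1)$ is {\it determined by its null rectangles} if no other element of $\Pi(\cL^1,\cL^1)$ vanishes on all Borel rectangles $E\times F$ with $\rho(E\times F)=0$.

\begin{thm}\label{thm:box}
For $\rho\in\Pi(\cL^1,\cL^1)$, the following are equivalent.
\begin{enumerate}
\item $\rho$ is realized for $\square$ with some mass.
\item $\rho$ is realized for $\square$ with every mass $c\in(0,1)$.
\item $\rho$ is determined by its null rectangles.
\end{enumerate}
\end{thm}

These plans need not be induced by maps (Remark \ref{rem:map}), but they are singular with respect to the planar Lebesgue measure. So are the plans realized for $\deur$ (Proposition \ref{prop:sing}). For $\deur$ we prove only this necessary condition.

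The contrast between $\square$ and $\dconc$ is also seen in finite spaces. Two $n$-point spaces always have an optimal plan for $\square$ with at most $2n-1$ atoms, and a bijection is optimal if the measures are uniform (Remark \ref{rem:finite}). For $\dconc$, the trivial bound $n^2$ is asymptotically sharp.

\begin{thm}\label{thm:finite}
\begin{enumerate}
\item For every $n\ge5$, there exist two $n$-point metric measure spaces such that every optimal plan for $\dconc$ has at least $(n-3)^2$ atoms.
\item For every sufficiently large $n$, there exist two $n$-point metric spaces with uniform measures such that every optimal plan for $\dconc$ gives mass $1/(nm)$ to each point of an $m\times m$ rectangle, where $m\ge n-80\sqrt n-3$.
\end{enumerate}
\end{thm}

The closest earlier work that we know concerns the $L^p$-distortion, or Gromov--Wasserstein, distances. Sturm \cite[Challenge 3.6]{Sturm} asked when their optimal plans are induced by maps. M\'emoli and Needham \cite{MN} proved that maps give the same infimum as plans on nonatomic spaces, for $1\le p<\infty$. For squared Euclidean distances, Dumont, Lacombe and Vialard \cite{DLV} found optimal plans carried by two graphs, under an absolute continuity assumption. Vayer \cite{Vayer} explains how concavity yields sparse optimal plans, and gives non-metric cost matrices for which the product is the unique optimal plan. These results concern quadratic functionals of the plan and do not apply to $\square$ or $\dconc$. The singularity in Proposition \ref{prop:sing} comes from a theorem of Lindenstrauss \cite{Lin}. Sets carrying only one plan are a classical subject; see \cite{HW,AKM}.

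The idea of the proof of Theorem \ref{thm:conc} is as follows. We cut $I$ into $N^2$ pieces and encode $\rho$ in the metric of one extra piece. Suitable $1$-Lipschitz functions then compare an unknown plan with $\rho$ on any chosen piece. A further $3N$ pieces ensure that no $1$-Lipschitz function makes two comparisons at once. The added mass is therefore $O(1/N)$.

\section{Preliminaries}

We fix the notation and prove two elementary lemmas. General references are \cite{Gromov,Shioya}. An {\it mm-space} is a complete separable metric space $(X,d_X)$ with a Borel probability measure $m_X$. We write $\Lip_1(X)$ for the set of real $1$-Lipschitz functions on $X$, and $tX$ for the mm-space $(X,td_X,m_X)$.

\subsection{Optimal plans}
Let $X,Y$ be mm-spaces and let $\pi\in\Pi(m_X,m_Y)$. For a nonempty set $S\subset X\times Y$, put
\[
\dis S:=\sup\{|d_X(x,x')-d_Y(y,y')| \mid (x,y),(x',y')\in S\}.
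\]
Regard $\Lip_1(X)$ and $\Lip_1(Y)$ as sets of functions on $X\times Y$. Let $\dconc^\pi(X,Y)$ be their Hausdorff distance for the Ky Fan metric
\[
d_{\rm KF}^\pi(f,g):=\inf\{t\ge0\mid \pi(|f-g|>t)\le t\}.
\]

\begin{thm}[Theorems 1.1, 5.2 and 6.3 in \cite{Nakajima}]\label{thm:N}
For any two mm-spaces $X$ and $Y$,
\begin{align*}
\square(X,Y)&=\min_\pi\min_S\max\{1-\pi(S),\dis S\},\\
\dconc(X,Y)&=\min_\pi\dconc^\pi(X,Y),\\
\deur(X,Y)&=\min_\pi\min_{t\ge0}\max\{t,\ \pi\otimes\pi(|d_X-d_Y|>t)\}.
\end{align*}
Here $\pi\in\Pi(m_X,m_Y)$, and $S\subset X\times Y$ is closed and nonempty.
\end{thm}

A plan that attains the outer minimum is called {\it optimal}.

\subsection{Admissible plans}
It is convenient to separate the tolerance for values from the tolerance for mass.

\begin{dfn}[Admissible plan]
Let $\tau>0$ and $0<\ep<1$. Given $f\colon X\to\R$ and $g\colon Y\to\R$, a pair $(x,y)$ is {\it lost} if $|f(x)-g(y)|>\tau$, and {\it kept} otherwise. A plan $\pi\in\Pi(m_X,m_Y)$ is {\it $(\tau,\ep)$-admissible} if for every $f\in\Lip_1(X)$ there is $g\in\Lip_1(Y)$ such that the lost pairs have $\pi$-mass at most $\ep$, and the same holds with $X$ and $Y$ exchanged.
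\end{dfn}

\begin{lem}\label{lem:adm}
Let $X$ and $Y$ be compact mm-spaces. A plan $\pi$ is $(\tau,\ep)$-admissible if and only if $\dconc^\pi(\frac\ep\tau X,\frac\ep\tau Y)\le\ep$. In particular, if a $(\tau,\ep)$-admissible plan exists, then every optimal plan for $\dconc(\frac\ep\tau X,\frac\ep\tau Y)$ is $(\tau,\ep)$-admissible.
\end{lem}

\begin{proof}
Admissibility implies the inequality by scaling. Conversely, assume the inequality and take $f\in\Lip_1(X)$. There are $g_k\in\Lip_1(Y)$ with
\[
\pi(|f-g_k|>\tau+1/k)\le\ep+1/k.
\]
Since $\ep<1$, the functions $g_k$ are uniformly bounded for large $k$. A subsequence converges uniformly to some $g\in\Lip_1(Y)$, and Fatou's lemma gives $\pi(|f-g|>\tau)\le\ep$. The same argument applies with $X$ and $Y$ exchanged.
\end{proof}

The next lemma is a form of McShane's extension formula.

\begin{lem}\label{lem:ext}
Let $f\colon X\to\R$ be bounded and let $S\subset X\times Y$ be nonempty. Assume that
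\begin{equation}\label{eq:ext}
|f(x)-f(x')|\le d_Y(y,y')+2\tau\quad\text{for all }(x,y),(x',y')\in S.
\end{equation}
Then there is $g\in\Lip_1(Y)$ for which every pair in $S$ is kept.
\end{lem}

\begin{proof}
Put $g(y):=\inf\{f(x')+\tau+d_Y(y,y')\mid(x',y')\in S\}$. For $(x,y)\in S$, we have $g(y)\le f(x)+\tau$ by definition and $g(y)\ge f(x)-\tau$ by \eqref{eq:ext}.
\end{proof}

\section{Prescribed plans for the observable distance}

This section is devoted to Theorem \ref{thm:conc} and its sharpness. Fix $\rho\in\Pi(\cL^1,\cL^1)$ and an integer $N\ge2$, and put
\[
\theta:=\frac1{N^2+10N+1}.
\]

\subsection{Construction of the spaces}
Divide $I$ into $N^2$ half-open intervals $I_\alpha$ of equal length, indexed by $\alpha=(j,k)\in\{1,\dots,N\}^2$. Let $A_\alpha=A_{jk}$ be a copy of the closure of $I_\alpha$. We regard
\[
\rho_\alpha:=N^2\rho|_{I_\alpha\times I}
\]
as a probability measure on $A_\alpha\times[0,1]$. Put
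\[
R:=\prod_\alpha(A_\alpha\times[0,1]),
\]
and write its points as $\omega=(x_\alpha,y_\alpha)_\alpha$. We equip $R$ with the metric $\max_\alpha(|x_\alpha-x'_\alpha|+|y_\alpha-y'_\alpha|)$ and the measure $\theta\bigotimes_\alpha\rho_\alpha$. Let $U_j$, $V_j$ and $W_k$, for $1\le j,k\le N$, be copies of $[0,1]$. We equip the intervals $A_\alpha$, $U_j$, $V_j$, $W_k$ with their usual metrics and with uniform measures of masses $\theta$, $6\theta$, $2\theta$, $2\theta$, respectively.

Let $X$ be the disjoint union of all these pieces. Its measure $m_X$ is a nonatomic probability measure. We call $A_\alpha$ and $U_j$ the {\it lower} pieces, and $V_j$, $W_k$ and $R$ the {\it upper} pieces. For all $j$ and $k$, we call the pairs
\[
(V_j,U_j),\qquad(V_j,A_{jk}),\qquad(W_k,A_{jk})
\]
{\it linked}.

Two points in different lower pieces, or in different upper pieces, have distance $6$. For an upper point $z$ and a lower point $x$, we define $d_X(z,x)$ as follows. If $z\notin R$, then
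\[
d_X(z,x):=\begin{cases}
11&\text{if their pieces are linked},\\
9&\text{if they are not linked and }x\in\bigcup_jU_j,\\
7&\text{if they are not linked and }x\in\bigcup_\alpha A_\alpha.
\end{cases}
\]
If $z=\omega\in R$, then
\begin{equation}\label{eq:R}
d_X(\omega,x):=\begin{cases}
11&\text{if }x\in\bigcup_jU_j,\\
8-y_\alpha+|x-x_\alpha|&\text{if }x\in A_\alpha.
\end{cases}
\end{equation}
Each piece has diameter at most $2$. The distance between an upper and a lower point lies in $[7,11]$, and it is $1$-Lipschitz in each variable on each piece. The triangle inequality follows, and $X$ is a compact mm-space.

We define
\[
Y:=\{-1\}\cup[0,1]\cup\{2\}\subset\R,\qquad
m_Y:=6N\theta\,\delta_{-1}+N^2\theta\,\cL^1+(4N+1)\theta\,\delta_2.
\]
Let $\iota\colon I\to X$ send each $I_\alpha$ identically into $A_\alpha$, and let $\kappa\colon I\to Y$ be the inclusion. Let $\pi_0$ be the plan that equals $N^2\theta\,(\iota\times\kappa)_*\rho$ on $\iota(I)\times\kappa(I)$, transports all $U_j$ to $-1$, and transports all upper pieces to $2$.

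\subsection{Admissibility and uniqueness}
In this subsection, $\tau=3$.

\begin{lem}\label{lem:upper}
The plan $\pi_0$ is $(3,3\theta)$-admissible.
\end{lem}

\begin{proof}
Since $\diam Y=3$, every $g\in\Lip_1(Y)$ is within $3$ of a constant. It remains to treat a given $f\in\Lip_1(X)$.

The union of the upper pieces has diameter $6$, and so does that of the lower pieces. Hence we cannot have both $f(z)-f(x)>6$ and $f(x')-f(z')>6$ with $z,z'$ upper and $x,x'$ lower. Replacing $f$ by $-f$ if necessary, we assume that
\begin{equation}\label{eq:sign}
f(x)-f(z)\le6\quad\text{for all lower $x$ and upper $z$}.
\end{equation}
Arrange the $2N$ pieces $V_j,W_k$ in nonincreasing order of the maximum of $f$, and let $P_1,P_2$ be the first two. Adding a constant to $f$, we assume that $\max_{P_2}f=5$. Put
\begin{align*}
S:={}&\{(z,2)\mid z\text{ is upper},\ f(z)\le5\}\\
&\cup\{(x,y)\mid x\text{ is lower},\ y\le1,\ f(x)\ge y-3\}.
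\end{align*}
Condition \eqref{eq:ext} is clear for two pairs of the same kind. For $(z,2),(x,y)\in S$ of different kinds, it follows from \eqref{eq:sign} and
\[
f(z)-f(x)\le8-y=d_Y(2,y)+6.
\]
By Lemma \ref{lem:ext}, it suffices to prove $1-\pi_0(S)\le3\theta$.

Both $P_1$ and $P_2$ contain a point where $f\ge5$. No $U_j$ is linked to both of them, so $f\ge5-9=-4$ on every $U_j$. At most one $A_\alpha$ is linked to both. Fix this $\alpha$, or any $\alpha$ if there is none. Then $f\ge5-7=-2$ on $A_\beta$ for every $\beta\ne\alpha$. Moreover, $f\le5$ on all $V_j,W_k$ other than $P_1$. Therefore
\[
1-\pi_0(S)\le m_X(P_1)+\theta\rho_\alpha\bigl(f(x)<y-3\bigr)+m_X\bigl(R\cap\{f>5\}\bigr).
\]
If $\omega\in R$ and $f(\omega)>5$, then \eqref{eq:R} gives
\[
f(x_\alpha)\ge f(\omega)-(8-y_\alpha)>y_\alpha-3.
\]
Thus the last term is at most $\theta\rho_\alpha(f(x)>y-3)$, and the last two terms add up to at most $\theta$. Since $m_X(P_1)=2\theta$, the lemma follows.
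\end{proof}

We next introduce the functions that detect $\rho$. For $\alpha=(j,k)$ and a $1$-Lipschitz function $\varphi\colon[0,1]\to[-2,2]$, define
\[
f_{\alpha,\varphi}:=\begin{cases}
6&\text{on }V_j,\\
5&\text{on }W_k,\\
5+\varphi(x_\alpha)-y_\alpha&\text{on }R,\\
2&\text{on the other upper pieces},\\
-4&\text{on }U_j,\\
\varphi-3&\text{on }A_\alpha,\\
0&\text{on the other lower pieces}.
\end{cases}
\]

\begin{lem}
The function $f_{\alpha,\varphi}$ is $1$-Lipschitz.
\end{lem}

\begin{proof}
It is $1$-Lipschitz on each piece. Its values lie in $[2,7]$ on the upper pieces and in $[-5,0]$ on the lower pieces. So we only need to compare an upper point $z$ with a lower point $x$.

If $z\notin V_j\cup W_k\cup R$ or $x\notin U_j\cup A_\alpha$, the difference of the values is at most $7$. On $W_k\times U_j$ it equals $9$. On $R\times A_\alpha$ it equals $8-y_\alpha+\varphi(x_\alpha)-\varphi(x)$, which is at most the distance \eqref{eq:R}. In the four remaining cases, the difference is at most $11$ and the distance is $11$.
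\end{proof}

\begin{lem}\label{lem:ineq}
Let $\pi$ be a $(3,3\theta)$-admissible plan. Then $\pi$ agrees with $\pi_0$ outside $\iota(I)\times\kappa(I)$. On this rectangle it equals $N^2\theta\,(\iota\times\kappa)_*\sigma$, where $\sigma\in\Pi(\cL^1,\cL^1)$ satisfies
\begin{equation}\label{eq:dom}
\sigma\bigl(y\le\varphi(x)\bigr)\ge\rho\bigl(y<\varphi(x)\bigr)
\end{equation}
for every $1$-Lipschitz function $\varphi\colon[0,1]\to[-2,2]$.
\end{lem}

\begin{proof}
Take $f=f_{\alpha,\varphi}$ with $\alpha=(j,k)$, and take $g\in\Lip_1(Y)$ such that the lost mass is at most $3\theta$. Since $m_X(U_j)=6\theta$, some pair in $U_j\times Y$ is kept. Hence $\min g\le-1$, and so $g\le2$. It follows that all pairs in $V_j\times Y$ are lost, and at most $\theta$ is lost elsewhere. In particular, some pair in $W_k\times Y$ is kept, and $\max g\ge2$. Since $Y\subset[-1,2]$, we conclude that
\begin{equation}\label{eq:two}
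g(y)\equiv y\qquad\text{or}\qquad g(y)\equiv1-y.
\end{equation}

First let $\varphi\equiv-2$. Then all pairs in $A_\alpha\times Y$ are lost as well, so almost every pair in $(U_j\cup W_k)\times Y$ is kept. Thus $\pi$ transports $U_j$ to one of the points $-1,2$, and $W_k$ to the other. This holds for all $j$ and $k$, so all $U_j$ are transported to the same point. Since $6N>4N+1$, this point is $-1$, and it receives no other mass.

Now let $\varphi$ be arbitrary. A positive mass in $U_j\times\{-1\}$ is kept, so the first case of \eqref{eq:two} holds. A pair $(x,y)\in A_\alpha\times Y$ is then lost if $y>\varphi(x)$. A pair $(\omega,y)\in R\times Y$ is lost if $y_\alpha<\varphi(x_\alpha)$. These two losses add up to at most $\theta=m_X(A_\alpha)$, whence
\begin{equation}\label{eq:piece}
\pi\bigl(x\in A_\alpha,\ y\le\varphi(x)\bigr)\ge\theta\rho_\alpha\bigl(y<\varphi(x)\bigr).
\end{equation}
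Taking $\varphi\equiv3/2$, we see that no mass goes from $A_\alpha$ to $2$. Hence the pieces $A_\alpha$ are transported to $[0,1]$ and fill it, and the upper pieces are transported to $2$. This gives the plan $\sigma$. Summing \eqref{eq:piece} over $\alpha$, we obtain \eqref{eq:dom}.
\end{proof}

\begin{lem}\label{lem:var}
If $\sigma\in\Pi(\cL^1,\cL^1)$ satisfies \eqref{eq:dom} for every $1$-Lipschitz function $\varphi\colon[0,1]\to[-2,2]$, then $\sigma=\rho$.
\end{lem}

\begin{proof}
Take $u\in\Lip_1([0,1])$ and a continuous function $\psi\ge0$ supported in $[-3/2,3/2]$. Put $\Psi(y):=\int_y^\infty\psi(t)\,dt$. If $|s|$ is small, then \eqref{eq:dom} applies to $\varphi=t+su$ for all $|t|\le3/2$. We multiply it by $\psi(t)$ and integrate in $t$. The result is
\[
F(s):=\int\Psi(y-su(x))\,d(\sigma-\rho)(x,y)\ge0.
\]
Since $\sigma$ and $\rho$ have the same second marginal, $F(0)=0$. The function $F$ is differentiable, so
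\[
0=F'(0)=\int u(x)\psi(y)\,d(\sigma-\rho)(x,y).
\]
The functions $u(x)\psi(y)$ span a dense subspace of $C([0,1]^2)$. Therefore $\sigma=\rho$.
\end{proof}

\begin{proof}[Proof of Theorem {\rm\ref{thm:conc}}]
By Lemmas \ref{lem:upper}, \ref{lem:ineq} and \ref{lem:var}, $\pi_0$ is the only $(3,3\theta)$-admissible plan. By Theorem \ref{thm:N} and Lemma \ref{lem:adm}, it is the unique optimal plan for $\dconc(\theta X,\theta Y)$, and this distance is at most $3\theta$. Thus $\rho$ is realized with mass $N^2\theta$. As $N\to\infty$, we have $N^2\theta\to1$ and $\theta\to0$.
\end{proof}

\subsection{Necessity of the added mass}

\begin{lem}\label{lem:ray}
Let $X,Y$ be mm-spaces, let $\pi\in\Pi(m_X,m_Y)$, and let $0\le a\le1$. Then $\pi_a:=(1-a)\pi+a\,m_X\otimes m_Y$ satisfies
\[
\dconc^\pi(X,Y)\le\dconc^{\pi_a}(X,Y).
\]
\end{lem}

\begin{proof}
Take $t>\dconc^{\pi_a}(X,Y)$ and $f\in\Lip_1(X)$. There is $g\in\Lip_1(Y)$ with $\pi_a(|f-g|>t)\le t$. The same inequality then holds for $\pi$ or for $m_X\otimes m_Y$. In the second case, Fubini's theorem gives $y_0\in Y$ with $m_X(|f-g(y_0)|>t)\le t$, and we replace $g$ by the constant $g(y_0)$. In both cases $d^\pi_{\rm KF}(f,g)\le t$. The roles of $X$ and $Y$ are symmetric.
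\end{proof}

\begin{prop}\label{prop:sharp}
If $\rho\in\Pi(\cL^1,\cL^1)$ satisfies $\rho\ge a\,\cL^1\otimes\cL^1$ for some $a>0$, then $\rho$ is not realized for $\dconc$ with mass $1$.
\end{prop}

\begin{proof}
Suppose that it is, and let $\pi$ be the unique optimal plan. We may assume $a<1$. Then $\pi':=(\pi-a\,m_X\otimes m_Y)/(1-a)$ is a plan, and it is optimal by Lemma \ref{lem:ray}. Hence $\pi'=\pi$, that is, $\pi=m_X\otimes m_Y$. Lemma \ref{lem:ray} with $a=1$ now shows that every plan is optimal. This contradicts uniqueness.
\end{proof}

\section{Prescribed plans for the box and Eurandom distances}

We first prove Theorem \ref{thm:box}. The implication from (2) to (1) is trivial, so the theorem follows from the next two lemmas.

\begin{lem}
If $\rho$ is realized for $\square$ with some mass, then it is determined by its null rectangles.
\end{lem}

\begin{proof}
Let $X,Y,\iota,\kappa,\pi$ be as in Definition \ref{dfn:real}. Let $S$ be a closed set such that $(\pi,S)$ attains the minimum in Theorem \ref{thm:N}. The complement of $S$ is a countable union of open rectangles. Its preimage $G$ under $\iota\times\kappa$ is thus a countable union of Borel rectangles.

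Let $\sigma\in\Pi(\cL^1,\cL^1)$ satisfy $\sigma(G)\le\rho(G)$. Replacing $\rho$ by $\sigma$ in $\pi$ does not decrease $\pi(S)$, so it gives an optimal plan. Hence $\sigma=\rho$.

If $\rho(G)>0$, then $\rho|_G$ has nonzero nonatomic marginals, and there is a different measure with the same marginals. Substituting it for $\rho|_G$ gives $\sigma\ne\rho$ with $\sigma(G)\le\rho(G)$, which is impossible. Therefore $\rho(G)=0$. Any plan vanishing on the null rectangles of $\rho$ vanishes on $G$, and so equals $\rho$.
\end{proof}

\begin{lem}
If $\rho$ is determined by its null rectangles, then it is realized for $\square$ with every mass $c\in(0,1)$.
\end{lem}

\begin{proof}
The space of pairs $(E,F)$ of Borel subsets of $I$ is separable for the pseudo-metric $\cL^1(E\triangle E')+\cL^1(F\triangle F')$. For every plan $\sigma$, the value $\sigma(E\times F)$ is continuous on this space. Hence there are null rectangles $E_n\times F_n$, $n\ge1$, such that $\rho$ is the only plan vanishing on all of them.

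Let $C:=[0,1]\times\{0,1\}^\N$, with the metric
\[
d_C((t,\xi),(t',\xi')):=\max\Bigl\{|t-t'|,\ \sup_{n\ge1}2^{-n}|\xi_n-\xi'_n|\Bigr\}.
\]
Define $\iota,\kappa\colon I\to C$ by $\iota(t):=(t,(1_{E_n}(t))_n)$ and $\kappa(t):=(t,(1_{F_n}(t))_n)$. Let $Z:=\{0\}\cup\{2^{-n}\mid n\ge1\}\subset\R$ and $\zeta:=\sum_n2^{-n}\delta_{2^{-n}}$. For $w=(t,\xi)\in C$, put $\chi(2^{-n},w):=\xi_n$ and $\chi(0,w):=0$.

With $\ep:=(1-c)/3$, we define
\begin{align*}
X&:=C\sqcup Z\sqcup\{p,q\},& m_X&:=c\,\iota_*\cL^1+\ep\zeta+\ep\delta_p+\ep\delta_q,\\
Y&:=C\sqcup Z\sqcup\{p\},& m_Y&:=c\,\kappa_*\cL^1+\ep\zeta+2\ep\delta_p.
\end{align*}
The point $q$ has distance $30$ from all other points. For $z\in Z$ and $w\in C$, we put
\begin{align*}
d_X(z,w)&:=11+\tfrac z2\chi(z,w),&d_Y(z,w)&:=10+\tfrac z2(1-\chi(z,w)),\\
d_X(p,z)&:=16+z,&d_Y(p,z)&:=15+z,\\
d_X(p,w)&:=20,&d_Y(p,w)&:=20.
\end{align*}
These functions are $1$-Lipschitz in $w$. They are also $1$-Lipschitz in $z$, because $z-z'\ge z/2$ for $z>z'$ in $Z$. It follows that $X$ and $Y$ are compact mm-spaces. Note that
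\begin{equation}\label{eq:rect}
d_X(z,w)-d_Y(z,w')=1+\tfrac z2\bigl(\chi(z,w)+\chi(z,w')-1\bigr).
\end{equation}

Let $\pi_0$ be the plan that equals $c\,(\iota\times\kappa)_*\rho$ on $C\times C$, is the identity on $Z$, and transports $p$ and $q$ to $p$. Let $S_0$ consist of $(p,p)$, the diagonal of $Z$, and all $((t,\xi),(t',\xi'))\in C\times C$ such that $\xi_n\xi'_n=0$ for every $n$. Then $S_0$ is closed, $\pi_0(S_0)=1-\ep$, and $\dis S_0\le1$ by \eqref{eq:rect}. Hence $\square(\ep X,\ep Y)\le\ep$.

Let $\pi$ be optimal for $\square(\ep X,\ep Y)$. There is a closed set $S$ with $\pi(S)\ge1-\ep$ and $\dis S\le1$, where the distortion is measured in $X$ and $Y$. The set $S$ is not contained in $\{q\}\times Y$. Since $\diam Y=20$, it is therefore disjoint from $\{q\}\times Y$. Thus $S$ contains $\pi$-almost every pair outside $\{q\}\times Y$.

In both spaces, the pieces $C$, $Z$, $\{p\}$ have diameter at most $1$. The distances for the three pairs of pieces lie in $[10,12]$, $[15,17]$ and $\{20\}$. As $\dis S\le1$, the set $S$ relates each piece only to itself. Comparing masses, we see that $\pi$ transports each piece onto itself and $q$ to $p$. In particular, $(p,p)\in S$.

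It follows that $z\le z'$ for every $(z,z')\in S\cap(Z\times Z)$. The two marginals of $\pi|_{Z\times Z}$ are equal, so $z=z'$ almost everywhere. Thus $(2^{-n},2^{-n})\in S$ for all $n$. By \eqref{eq:rect}, we obtain $\pi(\iota(E_n)\times\kappa(F_n))=0$ for all $n$. Therefore $\pi=\pi_0$.
\end{proof}

\begin{rem}\label{rem:map}
Let $\rho$ be induced by $x\mapsto2x\bmod\frac12$ on $[0,\frac12)^2$, and let it be the translated transpose of this plan on $[\frac12,1)^2$. It is the only plan carried by its support, so it is determined by its null rectangles. Hence it is realized for $\square$, although it is not induced by a map in either direction.
\end{rem}

\begin{prop}\label{prop:sing}
If $\rho$ is realized for $\square$ or for $\deur$ with some mass, then $\rho$ is singular with respect to $\cL^2:=\cL^1\otimes\cL^1$.
\end{prop}

\begin{proof}
Suppose that $\rho$ is not singular. Then $\rho\ge a\cL^2|_G$ for some $a>0$ and some Borel set $G$ of positive area. For any such $G$, there is a nonzero signed measure $\eta$ on $G$ with zero marginals and $|\eta|\le\rho$. This is essentially the theorem of \cite{Lin}, and we recall a proof.

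By the Cauchy--Schwarz inequality, the set of $(x,x',y,y')$ with $\{x,x'\}\times\{y,y'\}\subset G$ has positive measure. For suitable rationals $s$ and $t$, so does its subset $\Gamma$ on which $x<s<x'$ and $y<t<y'$. Put
\[
\eta:=a\int_\Gamma(\delta_x-\delta_{x'})\otimes(\delta_y-\delta_{y'})\,dx\,dx'\,dy\,dy'.
\]
The four terms of the expansion lie in disjoint quadrants, and each is bounded in absolute value by $a\cL^2|_G$. So $\eta$ has the required properties.

The plan $\rho+\eta$ vanishes on the null rectangles of $\rho$. By Theorem \ref{thm:box}, $\rho$ is not realized for $\square$.

Suppose that $\rho$ is realized for $\deur$ by $X,Y,\iota,\kappa,\pi$ with mass $c$, and put $\ep:=\deur(X,Y)$. If $\ep=0$, the support of $\pi$ has distortion zero. Then $\rho$ is carried by a graph, which is a contradiction. Let $\ep>0$. A plan $\pi'$ is optimal if and only if
\[
Q(\pi'):=\pi'\otimes\pi'(|d_X-d_Y|>\ep)\le\ep.
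\]
By shrinking $G$, we may assume that $G\subset E\times F$, where $\iota(E)$ and $\kappa(F)$ have diameter at most $\ep$. Then $\eta':=c\,(\iota\times\kappa)_*\eta$ satisfies $Q(\eta')=0$, so that
\[
Q(\pi+\eta')+Q(\pi-\eta')=2Q(\pi).
\]
One of $\pi\pm\eta'$ is thus a second optimal plan, which is a contradiction.
\end{proof}

\section{Optimal plans between finite spaces}

We now prove Theorem \ref{thm:finite}. The piece $R$ would cost too many points here, so we use another construction. Throughout this section, $\tau=1$.

Let $m\ge2$ be an integer, and let $\ep,a>0$ satisfy
\begin{equation}\label{eq:mass}
\ep+\frac\ep m+2a=1,\qquad a\ge\frac{40\,\ep}{\sqrt m}.
\end{equation}
Put $r:=m-1$ and $D:=4m$. Let $A:=\Z/m\Z$, with all nonzero distances equal to $2r$, and let $B:=\{-r,-r+2,\dots,r\}\subset\R$. Let $X^\pm$ and $Y^\pm$ be nonempty finite sets, with all nonzero distances equal to $1$. We define
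\[
X:=A\sqcup X^-\sqcup X^+\sqcup\{q\},\qquad Y:=B\sqcup Y^-\sqcup Y^+.
\]
Define a position function $p$ by
\[
p|_A:=0,\quad p|_{X^\pm}:=\pm(D+1),\quad p(q):=D+2,\quad p|_{Y^\pm}:=\pm D,
\]
and $p(b):=b$ for $b\in B$. The distance between points $z,z'$ in different pieces is $|p(z)-p(z')|$, increased by $r$ if one of them is in $A$. Each point of $A$, $B$ and $\{q\}$ has mass $\ep/m$. The sets $X^-$, $X^+$ and $Y^-$ have mass $a$ each, and $Y^+$ has mass $a+\ep/m$.

\begin{lem}\label{lem:finUpper}
There exists a $(1,\ep)$-admissible plan.
\end{lem}

\begin{proof}
Take a plan $\pi_0$ that gives mass $\ep/m^2$ to each point of $A\times B$, transports $X^-$ to $Y^-$, and transports $X^+\cup\{q\}$ to $Y^+$. Put
\[
S_0:=(X^-\times Y^-)\cup(X^+\times Y^+),\qquad S_1:=S_0\cup(\{q\}\times Y^+).
\]
We have $\pi_0(S_1)=1-\ep$. For every $g\in\Lip_1(Y)$, Lemma \ref{lem:ext} applies to $S_1$ with $X$ and $Y$ exchanged.

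Take $f\in\Lip_1(X)$. If $|f(q)-f(z)|\le2D+2$ for all $z\in X^-$, then \eqref{eq:ext} holds on $S_1$, and we are done. Otherwise, after changing the sign of $f$ if necessary, we have $f(q)-f(z_0)>2D+2$ for some $z_0\in X^-$.

Add to $X$ a point $o$ at distance $r$ from the points of $A$ and at distance $|p(z)|$ from every other point $z$. Extend $f$ to $o$ as a $1$-Lipschitz function, and add a constant so that $f(o)=0$. Then $|f|\le r$ on $A$ and $|f|\le|p|$ elsewhere. Hence $f(q)>D+1$ and $f(z_0)<-D$, and consequently
\[
D-1\le\pm f\le D+1\quad\text{on }X^\pm.
\]

Put $S:=S_0\cup\{(x,b)\in A\times B\mid|f(x)-b|\le1\}$. For $(x,b)\in S\setminus S_0$ and $(z,y)\in X^\pm\times Y^\pm$, we have
\[
0\le\pm(f(z)-f(x))\le D\mp b+2=d_Y(y,b)+2.
\]
The other cases of \eqref{eq:ext} on $S$ are immediate. Every $x\in A$ occurs in some pair of $S$, so $\pi_0(S)\ge2a+\ep/m=1-\ep$. Lemma \ref{lem:ext} finishes the proof.
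\end{proof}

For a plan $\pi$ and a map $\varphi\colon A\to B$, put
\[
K_\pi(\varphi):=\sup_{g\in\Lip_1(Y)}\pi\bigl(x\in A,\ |\varphi(x)-g(y)|\le1\bigr).
\]
The next lemma says that a random $\varphi$ is badly approximated by every $g$, whatever the plan is.

\begin{lem}\label{lem:random}
For every $\pi\in\Pi(m_X,m_Y)$, there is $\varphi\colon A\to B$ such that $K_\pi(\varphi(\cdot+l))\le18\ep/\sqrt m$ for all $l\in A$.
\end{lem}

\begin{proof}
By truncation, it suffices to consider functions $g$ with values in $[-r,r]$. Put $L:=\lceil\sqrt m\rceil$ and $h:=2\sqrt m$. Extend $g|_B$ to a $1$-Lipschitz function from $[-m,m]$ to $[-r,r]$, and cut $[-m,m]$ into $L$ consecutive closed intervals of length at most $h$. For each of these intervals, and for each of $Y^\pm$, record the integer $\lfloor h^{-1}\min g\rfloor$.

Each recorded integer has at most $L+2$ possible values, and those of adjacent intervals differ by at most $1$. So the number of possible records is at most
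\[
(L+2)^33^L\le3^{4L}\le e^{9\sqrt m}.
\]
A record determines, for each $y\in Y$, an interval $J_y$ of length $2h+2$ that contains $[g(y)-1,g(y)+1]$ for every $g$ with this record. This interval contains at most $2\sqrt m+2\le4\sqrt m$ points of $B$.

Choose the values of $\varphi$ independently and uniformly in $B$. For a fixed record, the random variables
\[
\xi_x:=\frac m\ep\,\pi\bigl(\{x\}\times\{y\mid\varphi(x)\in J_y\}\bigr),\qquad x\in A,
\]
are independent, lie in $[0,1]$, and have mean at most $4/\sqrt m$. Since $e^t\le1+2t$ on $[0,1]$, we have $\mathbb E\exp(\sum_x\xi_x)\le e^{8\sqrt m}$. Thus $\sum_x\xi_x>18\sqrt m$ has probability at most $e^{-10\sqrt m}$.

Summing over the records, we find that $K_\pi(\varphi)>18\ep/\sqrt m$ has probability at most $e^{-\sqrt m}<1/m$. Each of the $m$ shifts of $\varphi$ has the same distribution as $\varphi$, so the lemma follows.
\end{proof}

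\begin{lem}\label{lem:finLower}
Every $(1,\ep)$-admissible plan $\pi$ gives mass $\ep/m^2$ to each point of $A\times B$.
\end{lem}

\begin{proof}
Take $\varphi$ from Lemma \ref{lem:random}. For $b\in B$, let $\varphi_b$ be obtained from $\varphi$ by changing its value at $0$ to $b$. For all $b$ and $l$, we have
\begin{equation}\label{eq:K}
K_\pi(\varphi_b(\cdot+l))\le\frac{18\ep}{\sqrt m}+\frac\ep m<\frac a2.
\end{equation}
Let $f$ be equal to $\varphi_b(\cdot+l)$ on $A$ and to $p$ elsewhere. It is $1$-Lipschitz. Take $g\in\Lip_1(Y)$ such that the lost mass is at most $\ep=m_X(A)$. Then the mass lost outside $A\times Y$ is at most the mass kept in $A\times Y$.

By \eqref{eq:K}, more than half of the mass of each of $X^\pm\times Y$ is kept. Hence $\max g\ge D$ and $\min g\le-D$. The diameter $2D$ of $Y$ is attained only between $Y^-$ and $Y^+$. So there is a sign $s$ such that
\[
|g|\le D,\qquad g=sp\ \text{ on }B,\qquad\pm sg\ge D-1\ \text{ on }Y^\pm.
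\]
In particular, $\pi$ transports more than half of $X^+$ to $Y^s$. This shows that $s$ does not depend on $b$ or $l$.

All pairs in $\{q\}\times Y$ are lost, and a pair $(x,y)\in A\times Y$ is kept only if $y=s\varphi_b(x+l)\in B$. Therefore
\begin{equation}\label{eq:shift}
\sum_{x\in A}\pi\bigl(\{(x,s\varphi_b(x+l))\}\bigr)\ge\frac\ep m.
\end{equation}
The sum of the left-hand side over $l\in A$ is
\[
\sum_{x\in A}\pi(A\times\{s\varphi_b(x)\})\le m\cdot\frac\ep m.
\]
Thus equality holds in \eqref{eq:shift} for all $b$ and $l$, and $\pi(A\times\{sb\})=\ep/m$ for all $b$. The latter implies that $A$ is transported to $B$. In \eqref{eq:shift}, only the term $x=-l$ depends on $b$. Hence $\pi(\{(-l,sb)\})$ is independent of $b$, and it must equal $\ep/m^2$.
\end{proof}

\begin{proof}[Proof of Theorem {\rm\ref{thm:finite}}]
By Lemmas \ref{lem:adm}, \ref{lem:finUpper} and \ref{lem:finLower}, every optimal plan for $\dconc(\ep X,\ep Y)$ gives mass $\ep/m^2$ to each point of $A\times B$. Let $X^-$, $X^+$ and $Y^-$ have $k$ points each, and let $Y^+$ have $k+1$ points, with a uniform measure on each set. Then both spaces have $n=m+2k+1$ points.

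For (1), take $k=1$, and take $\ep$ so small that \eqref{eq:mass} can be satisfied. For (2), take $k=\lceil40\sqrt n\rceil$, $\ep=m/n$ and $a=k/n$. Then \eqref{eq:mass} holds, and every point has mass $1/n$.
\end{proof}

\begin{rem}\label{rem:finite}
For comparison, let $(\pi,S)$ attain $\square(X,Y)$ for two $n$-point spaces. Every plan that maximizes the mass of $S$ is optimal, so some vertex of the polytope $\Pi(m_X,m_Y)$ is optimal. A vertex has at most $2n-1$ atoms. For uniform measures, it is induced by a bijection, by Birkhoff's theorem. Proofs of both facts can be found in \cite[Section 2]{Vayer}.
\end{rem}

\end{document}
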